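# Tight Round Bounds for Local Max Hypergraph Matching with Noisy Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local max algorithm matches, in each round, every hyperedge that beats all its neighbors. When it compares weights, it is a $1/d$-approximation on hypergraphs of rank $d$. When it compares random numbers, it stops after $O(\log m)$ rounds, where $m$ is the number of hyperedges. We determine how far noise can combine these two properties, allowing every rule in which edges draw independent keys from distributions determined by their weights. The rank is constant, the weights are reals in $[1,W]$ with $2\le W\le m$, and the expected ratio must be at least $(1-\varepsilon)/d$ with $0\le\varepsilon\le1/10$.

If keys are redrawn in every round, the best rule takes $\Theta(\varepsilon^{-1}\log W\log m)$ rounds for $\varepsilon\ge m^{-1/100}$. For $\varepsilon=0$ and $W\ge64d^2$, it takes $\tilde\Theta(m)$ rounds. If keys are drawn only once, $\varepsilon=0$ costs $\tilde\Theta(m^{1/2})$ rounds for $d\ge3$ and $\tilde\Theta(m^{1/3})$ rounds on graphs. The last two bounds are attained by multiplying each weight by a uniform random number.

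## 1 Introduction

We study the number of rounds that the local max algorithm needs on weighted hypergraphs. Reinstädtler et al. [14] give PRAM and GPU versions of this algorithm. They prove a $1/d$-approximation guarantee for weighted matching and a bound of $O(\log m)$ rounds for cardinality matching. On weighted inputs, they add new noise to the weights in every round to keep the number of rounds small, but do not bound that number.

Without noise, a path with increasing weights takes $\Omega(m)$ rounds. Very strong noise gives $O(\log m)$ rounds but ignores the weights. This leaves open whether a well-chosen noise distribution preserves both the speed and the guarantee.

*Our Contribution.* We show that no noise distribution does, and we determine the trade-off. An edge of weight $x$ may draw its key from any distribution determined by $x$. For constant $d$, real weights in $[1,W]$ with $2\le W\le m$, and expected ratio $(1-\varepsilon)/d$ with $0\le\varepsilon\le 1/10$, the best worst-case expected number of rounds is as follows.

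| Keys | Condition | Rounds |
|---|---|---|
| redrawn every round | $\varepsilon\ge m^{-1/100}$ | $\Theta(\varepsilon^{-1}\log W\log m)$ |
| redrawn every round | $W\ge 64d^2$ | $\tilde\Theta(\min\{1/\varepsilon,\ m\})$ |
| drawn once | $d\ge3$ | $\tilde\Theta(\min\{1/\varepsilon,\ m^{1/2}\})$ |
| drawn once | $d=2$ | $\tilde\Theta(\min\{1/\varepsilon,\ m^{1/3}\})$ |

The first line says that rounding the weights and breaking ties at random is optimal up to a constant factor. By the second, redrawn noise that keeps the exact ratio $1/d$ saves at most a polylogarithmic factor over using no noise. The last two lines show that drawing the noise only once is polynomially better. We also derive lower bounds for the two noise distributions proposed in [14].

All lower bounds concern this family of algorithms. They do not cover keys that depend on degrees or on the round number, or noise that accumulates over the rounds.

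Section 2 defines the model and Section 3 reviews earlier work. We prove the upper bounds in Section 4 and the lower bounds in Section 5. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Basic Concepts

**Instances.** Fix $d\ge2$. Let $m$ be sufficiently large, $2\le W\le m$ and $0\le\varepsilon\le1/10$. An *instance* is a hypergraph $H=(V,E,\omega)$ with at most $m$ edges, no repeated edges, edge sizes at most $d$, and weights $\omega(e)\in[1,W]$. An edge of size one can be given a private second vertex, so for $d=2$ we regard instances as simple graphs. Two edges *meet* if they share a vertex, and distinct edges that meet are *neighbors*. We write $\mathrm{OPT}$ for the maximum weight of a matching.

**Notation.** We put $\ell=\ln m$ and $1/0=\infty$. Constants may depend on $d$, and a tilde hides powers of $\ell$. An event holds *w.h.p.* if it fails with probability $m^{-\omega(1)}$. The letter $U$ denotes a uniform random number in $(0,1)$.

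### 2.2 Computational Model

A *key rule* assigns a real random variable $K_x$ to each weight $x$. It may depend on $m$, $d$, $W$ and $\varepsilon$, and it need not be monotone in $x$. Edge $e$ receives keys distributed as $K_{\omega(e)}$, independently of all other edges. There are two modes.

- With *redrawn keys*, each edge gets an independent key for every round.
- With *fixed keys*, each edge gets one key for all rounds.

Ties are broken by an independent uniform number, which we treat as a second coordinate of the key. Thus keys have no atoms, and for every $p\in(0,1)$ there is a threshold $\theta$ with $\Pr[K_x>\theta]=p$. For the analysis, keys are also drawn for edges that have already been removed.

An edge is *active* while all its vertices are unmatched. Each round *selects* every active edge whose key exceeds the keys of all its active neighbors. The selected edges form the matching $M$. The algorithm stops when no edge is active, which takes at most $m$ rounds. With fixed keys, $M$ is the output of the sequential greedy algorithm that scans the edges by decreasing key [5].

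A rule is *$\varepsilon$-good* in a mode if $\mathbb E\,\omega(M)\ge(1-\varepsilon)\mathrm{OPT}/d$ on every instance. The noise-free rule $K_x=x$ is $0$-good [14]. Let $R_{\rm red}(\varepsilon)$ and $R_{\rm fix}(\varepsilon)$ be the infimum, over $\varepsilon$-good rules in the respective mode, of the worst-case expected number of rounds.

## 3 Related Work

*Matching in Graphs.* Preis [13] obtained a $1/2$-approximation from locally heaviest edges. Hoepman [9] gave a distributed version that takes linear time in the worst case. Manne and Bisseling [12] and Birn et al. [3] analyze local max when the keys are identically distributed.

*Matching in Hypergraphs.* Our starting point is [14]. Blelloch and Brady [4] compute the greedy matching for a uniformly random order with linear expected work. Bakhshan et al. [2] extend this to $b$-matching, with a bound of $m$ rounds for arbitrary orders. Koufogiannakis and Young [10] achieve the weighted ratio $1/d$ in $O(\log^2m)$ distributed rounds by a primal-dual method. Our bounds therefore separate local max exponentially from that method. We know of no earlier lower bound that covers all noise distributions.

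*Related Problems.* With identically distributed keys, local max computes a maximal independent set of the line graph. We use the fact that it then takes $O(\log m)$ expected rounds on every instance. This is due to Luby [11] for redrawn keys and to Fischer and Noever [8] for fixed keys.

Our analysis of fixed keys builds on the degree reduction argument of Blelloch et al. [5]. Multiplicative perturbations were used for online matching by Aggarwal et al. [1], and the threshold argument in Lemma 2 follows Devanur et al. [6]. The frames of Section 5.1 extend the tight example in [14] and the dense graphs with pendant edges used by Dyer and Frieze [7].

## 4 Key Rules for Hypergraph Matching

We present two rules. The first gives up an $\varepsilon$-fraction of the guarantee, and the second keeps all of it.

### 4.1 Rounding

The following bound is folklore.

**Lemma 1.** *For $\varepsilon>0$, the rule $K_x=\lfloor\log_{1+\varepsilon}x\rfloor+U$ is $\varepsilon$-good and takes $O(\varepsilon^{-1}\log W\log m)$ expected rounds in both modes.*

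*Proof.* Every edge $e$ of an optimal matching is selected or is removed by a selected edge of weight at least $\omega(e)/(1+\varepsilon)$. A selected edge meets at most $d$ optimal edges, which gives the ratio.

There are $O(\varepsilon^{-1}\log W)$ weight classes. With redrawn keys, the highest remaining class runs Luby's algorithm and vanishes in $O(\log m)$ expected rounds.

With fixed keys, postpone all selections in a class until the higher classes have vanished. This does not change $M$, and by induction it can only enlarge the set of active edges in each round. The edges of a class that survive the higher classes are in uniformly random order, so [8] applies. ∎

### 4.2 Multiplicative Noise

**Theorem 1.** *With fixed keys, the rule $K_x=xU$ is $0$-good. It takes $O(m^{1/2}\log^3m)$ expected rounds on every instance and $O(m^{1/3}\log^3m)$ expected rounds on graphs.*

**Approximation Guarantee.** The noise sometimes lets a lighter edge displace an optimal one. It also gives the optimal edge a chance to be selected itself, and this compensates for the loss.

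**Lemma 2.** *The rule satisfies $\mathbb E\,\omega(M)\ge\mathrm{OPT}/d$.*

*Proof.* Fix an optimal matching $M^*$. Let each $f\in M\cap M^*$ pay $\omega(f)$ to itself. Let each $f\in M\setminus M^*$ pay $\omega(f)/d$ to every edge of $M^*$ that it meets. The total payment is at most $\omega(M)$.

Fix $e\in M^*$ and the keys of all other edges. If no edge of the greedy matching of $H-e$ meets $e$, then $e$ is selected and receives $\omega(e)$. Otherwise, let $f$ be the one with the largest key, and put $r=\min\{1,\mathrm{key}(f)/\omega(e)\}$.

With probability $1-r$, the key of $e$ exceeds that of $f$, and $e\in M$. In the remaining case $f\in M$, and $\omega(f)\ge\mathrm{key}(f)\ge r\,\omega(e)$. So the expected payment to $e$ is at least
$$\frac{\omega(e)}d\bigl(d(1-r)+r^2\bigr)\ \ge\ \frac{\omega(e)}d\bigl(1+(1-r)^2\bigr)\ \ge\ \frac{\omega(e)}d .\qquad∎$$

**Number of Rounds.** We run the greedy algorithm in continuous time. Edge $e$ *opens* at time $\ln(W/\omega(e))\in[0,\ell]$ and *rings* at time $\ln(W/\mathrm{key}(e))$. The delay between the two is exponential with rate 1, so with probability at least $1-m^{-2}$ all edges ring by time $4\ell$.

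An edge is *alive* at time $\sigma$ if it meets no edge of $M$ that has rung by then. Given the past, the alive edges ring independently, each at rate 1 once it is open.

Let $\delta=m^{-1/2}$ in general and $\delta=m^{-1/3}$ for graphs. Cut $(0,4\ell]$ at the multiples of $\delta$ and at every $\lceil\delta m\rceil$-th opening time. This gives $O(\ell/\delta)$ *windows*. For a window $(\tau,\tau']$, an edge is *old* if it opens by time $\tau$, and *new* if it opens in $(\tau,\tau')$. At most $\delta m$ edges are new.

Cut each window further at the points $\tau+2^i/m$ with $i\ge0$. In total this gives $O(\ell^2/\delta)$ *slots*. A slot $(\sigma,\sigma+h]$ has $h\le\delta$, and it has $h\le1/m$ or $h\le\sigma-\tau$.

**Claim.** *Fix a slot and let $k=\lceil45\ell\rceil$. With probability $1-O(m^{-4})$, once local max has selected all edges of $M$ that ring before the slot, it selects those that ring in the slot within $k$ more rounds.*

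*Proof.* We first show that, with probability at least $1-m^{-4}$, every edge alive at $\sigma$ meets at most $5\ell/h$ old edges alive at $\sigma$. This is trivial if $h\le1/m$. Otherwise $\sigma-\tau\ge h$. An edge dies at a rate equal to the number of open alive edges that it meets. An edge violating the bound has therefore survived $(\tau,\sigma]$ at a rate above $5\ell/h$ throughout. This has probability at most $m^{-5}$ per edge.

Condition on a past that satisfies the bound. Let $A$ be the set of old and new edges alive at $\sigma$. Suppose that all edges of $M$ ringing by $\sigma$ have been selected after round $t$. From then on, every active edge is alive at $\sigma$.

Let $g$ ring in the slot and be selected in round $t+i+1$, where $i\ge1$. In round $t+i$ it had an active neighbor $f$ that rings earlier. That neighbor was removed in round $t+i$ by a selected edge that rings earlier still. Hence, if the claim fails, there are edges
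$$g_1,f_1,g_2,\dots,f_k,g_{k+1}\in A$$
that ring in the slot in this order, where consecutive edges meet and all $g_i$ lie in $M$. Any $k$ given distinct edges of $A$ ring in the slot in a given order with probability at most $h^k/k!$.

In the general case, an edge of $A$ meets at most $5\ell/h+\delta m\le6\ell/h$ edges of $A$. So there are at most $m(6\ell/h)^k$ choices for the first $k$ edges of the sequence.

In a graph, $f_i$ has one endpoint in $g_i$ and the other in $g_{i+1}$. Drop $g_1$, $g_{k+1}$, and every $g_{i+1}$ that $f_i$ and $f_{i+1}$ meet in the same vertex. What remains is a walk with at least $k$ edges.

The old edges of $A$ form a graph of maximum degree at most $5\ell/h$. The new edges form a graph with at most $\delta m=\delta^{-2}$ edges, whose adjacency matrix has norm at most $\sqrt2/\delta$. The adjacency matrix of $A$ therefore has norm at most $6\ell/h$. Since $A$ spans at most $2m$ vertices, it contains at most $2m(6\ell/h)^k$ walks with $k$ edges.

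In both cases, the sequence exists with probability at most $2m(6\ell)^k/k!\le2me^{-k}$. ∎

By a union bound over the slots, the algorithm takes $O(\ell^3/\delta)$ rounds with probability $1-O(m^{-2})$. It never takes more than $m$ rounds, so Theorem 1 follows.

## 5 Lower Bounds

Each lower bound has two steps. First, test instances show that a good rule must separate the key distributions of nearby weights. Then we turn this separation into a slow instance.

### 5.1 Two Constructions

**Frames.** Let $x\le(1-\gamma)y$ be two weights, where $0<\gamma<1$. A *frame* is built from a bipartite graph, its *core*, with $a$ nodes on each side. A left node is a set of $d-1$ vertices, a right node is a single vertex, and all nodes are disjoint. A core edge is the union of its two nodes, and is either *light* (weight $x$) or *heavy* (weight $y$). Each of the $da$ vertices also lies in a *pendant* edge of weight $y$, whose second vertex is a new *outer* vertex.

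Let $M$ contain $a-D$ core edges, of which $\Lambda$ are light.

**Lemma 3.** *Suppose that an instance consists of a frame and further edges that contribute weight at most $c$ to any matching. Then every $\varepsilon$-good rule satisfies*
$$\gamma\,\mathbb E\Lambda\le\varepsilon a+(d-1)\,\mathbb ED+c.$$

*Proof.* The pendant edges give $\mathrm{OPT}\ge day$. The matching $M$ contains at most $dD$ of them, so $\omega(M)\le y(a-D-\gamma\Lambda+dD)+c$. Compare this with $\mathbb E\,\omega(M)\ge(1-\varepsilon)ay$ and use $y\ge1$. ∎

A node is *live* while all its vertices are unmatched. Let $a_1$ and $a_2$ be the numbers of live nodes on the two sides. A *hit* is the selection of a pendant edge at a live node.

Suppose that the instance is just a frame with a complete core. For $z>0$, let $N$ be the number of hits in rounds (or greedy steps) that begin with $\min(a_1,a_2)\ge z$. A node stops being live only through a core edge or a hit, so
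$$D\le z+N.\tag{1}$$

**Chains.** A chain is a version of the monotone path that tolerates noise. It has disjoint vertex sets $X_0,\dots,X_L$, with $|X_j|=s$ for $j<L$. For $1\le j\le L$, the set $E_j$ contains $\lambda$ edges of weight $w_j$ for each pair in $X_{j-1}\times X_j$. If $\lambda>1$, each of these edges gets a private third vertex. Other edges of the instance may meet the chain only in $X_L$, and those that do form $E_{L+1}$.

Given thresholds $\theta_1,\dots,\theta_L$, an edge of $E_{j+1}$ is *lucky* if its key exceeds $\theta_j$ in one of the first $L$ rounds. All other edges, including those of $E_1$, are *ordinary*.

**Lemma 4.** *Suppose that $\Pr[K_{w_j}>\theta_j]\ge q$ for all $j$, and that $s\ge\ell^2$ and $s\lambda q\ge\ell^2$. Suppose also that, for $2\le j\le L$, each edge of $E_j$ is lucky with probability at most $q/2$, and $E_j$ has at most $s/8$ lucky edges in expectation. Then in either mode, w.h.p., the algorithm runs for at least $\lfloor L/2\rfloor$ rounds and selects no ordinary edge of $E_{L+1}$ in the first $\lfloor L/2\rfloor$ rounds.*

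*Proof.* We may assume $L\ge2$. By the Chernoff bound, w.h.p. each of $E_2,\dots,E_L$ has at most $s/4$ lucky edges. Then each $X_j$ with $j<L$ has at least $s/2$ *clean* vertices, that is, vertices on no lucky edge.

Condition on the set of lucky edges. The edges remain independent, and an ordinary edge of $E_j$ exceeds $\theta_j$ in a given round with probability at least $q/2$. A *guard* of $v\in X_j$ is an edge from $v$ to a clean vertex of $X_{j-1}$ with key above $\theta_j$. In a given round, $v$ has no guard with probability at most $(1-q/2)^{s\lambda/2}\le e^{-\ell^2/4}$. So w.h.p. all vertices of $X_1,\dots,X_L$ have guards in each of the first $L$ rounds.

We show by induction that round $t$ selects no ordinary edge of any $E_j$ with $j\ge2t$. Let $e$ be such an edge and let it be active. It contains a vertex $v\in X_{j-1}$, whose guard leads to a clean vertex $u\in X_{j-2}$. All edges at $u$ are ordinary and have index at least $j-2\ge2(t-1)$, so $u$ is still unmatched. The guard is therefore active, and it beats $e$.

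The case $j=L+1$ gives the second assertion. For the first, the clean vertices of $X_{L-2}$ and $X_{L-1}$ are still unmatched after $\lfloor L/2\rfloor-1$ rounds. ∎

### 5.2 Fixed Keys

**Theorem 2.** *We have $R_{\rm fix}(\varepsilon)=\tilde\Theta(\min\{1/\varepsilon,m^{1/3}\})$ for $d=2$, and $R_{\rm fix}(\varepsilon)=\tilde\Theta(\min\{1/\varepsilon,m^{1/2}\})$ for $d\ge3$.*

The upper bounds are Lemma 1 and Theorem 1. The lower bounds rest on the following separation.

**Lemma 5.** *Let a rule be $\varepsilon$-good with fixed keys. Let $\gamma\ge\max\{2\varepsilon,\ell^8/\sqrt m\}$ and $x\le(1-\gamma)y$. If $\Pr[K_y>\theta]=\gamma/\ell^3$, then $\Pr[K_x>\theta]\le\gamma/\ell^6$.*

*Proof.* Put $a=\lceil\ell^7/\gamma\rceil$, $p=\ell^{-5}$ and $z=\lceil16\ell^6\rceil$. Take a frame with core $K_{a,a}$, which has $a^2+da\le m$ edges. Choose at most $2pa^2$ heavy edges so that any sets $A$ of left nodes and $B$ of right nodes with $|A|,|B|\ge z$ span at least $p|A||B|/2$ of them.

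To see that such a choice exists, make each core edge heavy independently with probability $p$. The bound on the total holds with probability at least $1/2$. By the Chernoff bound, some pair of $z$-sets fails with probability at most $a^{2z}e^{-pz^2/8}\le e^{-z\ell}$. Larger sets follow by averaging.

We first bound $\mathbb E\Lambda$ from above. Run the greedy algorithm, one selection per step. Given the selected edges and their keys, the keys of the active edges are independent and conditioned only on lying below the last selected key. So all active edges of weight $y$ are equally likely to come next.

While $\min(a_1,a_2)\ge z$, there are at most $d\max(a_1,a_2)$ pendant edges at live nodes and at least $pa_1a_2/2$ active heavy edges. The probability of a hit is thus at most $2d/(p\min(a_1,a_2))$ times the probability of selecting a core edge. Each selected core edge lowers $\min(a_1,a_2)$ by one, so summing over the steps gives
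$$\mathbb EN\le\frac{2d}p\sum_{i=1}^a\frac1i=O(\ell^6).$$
By (1), $\mathbb ED=O(\ell^6)=o(\gamma a)$. Lemma 3 then gives $\mathbb E\Lambda\le a/2+o(a)$.

Now suppose that $\Pr[K_x>\theta]>\gamma/\ell^6$. Any two node sets of size at least $a/4$ on opposite sides span at least $a^2/20$ light edges. With probability at least $1-4^ae^{-a\ell/20}=1-o(1)$, every such pair spans an edge with key above $\theta$.

In that case, fewer than $a/4$ nodes on one side are live once the keys above $\theta$ have been scanned. So more than $3a/4$ edges with keys above $\theta$ are selected. The expected number of edges of weight $y$ with such keys is at most $(2pa^2+da)\gamma/\ell^3=o(a)$. Hence $\mathbb E\Lambda\ge3a/4-o(a)$, a contradiction. ∎

*Proof of Theorem 2.* Put $\gamma=\max\{2\varepsilon,\ell^8m^{-1/3}\}$ for $d=2$, and $\gamma=\max\{2\varepsilon,\ell^8m^{-1/2}\}$ for $d\ge3$. Take a chain with $L=\lfloor1/(2\gamma)\rfloor$, $|X_L|=s$ and weights $w_j=2(1-\gamma)^{j-1}\in[1,2]$. Put $q=\gamma/\ell^3$ and choose $\theta_j$ with $\Pr[K_{w_j}>\theta_j]=q$.

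- For $d=2$, let $\lambda=1$ and $s=\lceil\ell^2/q\rceil$. The chain has $O(\ell^{10}/\gamma^3)=o(m)$ edges.
- For $d\ge3$, let $\lambda=\lceil1/q\rceil$ and $s=\lceil\ell^2\rceil$. The chain has $O(\ell^7/\gamma^2)=o(m)$ edges.

By Lemma 5, an edge is lucky with probability at most $q/\ell^3$. Each $E_j$ thus has at most $s^2\lambda q/\ell^3=O(s/\ell)$ lucky edges in expectation. Lemma 4 gives $\Omega(1/\gamma)$ rounds. ∎

### 5.3 Redrawn Keys

With redrawn keys, all three factors in Lemma 1 are necessary.

**Theorem 3.** *If $\varepsilon\ge m^{-1/100}$, then $R_{\rm red}(\varepsilon)=\Theta(\varepsilon^{-1}\log W\log m)$.*

**Lemma 6.** *Let a rule be $\varepsilon$-good with redrawn keys.*

*(a) Let $\gamma\ge\max\{2\varepsilon,m^{-1/100}\}$ and $x\le(1-\gamma)y$. If $\Pr[K_x>\theta]=m^{-2/5}$, then $\Pr[K_y>\theta]\ge\gamma^2/(100d^3)$.*

*(b) Let $y\ge4dx$. If $\Pr[K_x>\theta]=\ell/m$, then $\Pr[K_y>\theta]\ge1/(2d)$.*

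*Proof.* (a) Put $q=\Pr[K_y>\theta]$. We may assume $q\le1/(2d)$. Take a frame whose core is $K_{a,a}$ with all edges light, where $a=\lfloor\sqrt m/2\rfloor$, and put $z=\gamma a/(4d)$. Here $\Lambda=a-D$, so Lemma 3 gives $\mathbb ED\ge(\gamma-\varepsilon)a/d\ge2z$. By (1), $\mathbb EN\ge z$.

Consider a round that begins with $\min(a_1,a_2)\ge z$. A given live node has no active core edge above $\theta$ with probability at most $(1-m^{-2/5})^z\le1/m$. So the round has at most $da(q+1/m)$ hits in expectation.

An active core edge meets $a_1+a_2-1$ active core edges, itself included. It is selected if it has the largest key among them, this key exceeds $\theta$, and its $d$ pendant neighbors stay below $\theta$. The expected number of core edges selected in the round is therefore at least
$$\frac{a_1a_2}{a_1+a_2-1}\Bigl(1-\frac1m\Bigr)(1-dq)\ge\frac z6 .$$
At most $a$ core edges are ever selected, so the expected number of such rounds is at most $6a/z$. It follows that
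$$z\le\mathbb EN\le \frac{6da^2(q+1/m)}{z}.$$
This gives $q+1/m\ge\gamma^2/(96d^3)$, which proves (a).

(b) Take a star with one edge of weight $y$ and $m-1$ edges of weight $x$. Only the edge with the largest key in round 1 is selected. The guarantee forces this to be the edge of weight $y$ with probability at least $(1-\varepsilon)/d-x/y\ge0.65/d$. With probability $1-o(1)$, some edge of weight $x$ exceeds $\theta$. Hence $\Pr[K_y>\theta]\ge0.65/d-o(1)$. ∎

The next construction makes every second weight class cost $\Omega(\log m)$ rounds.

**Lemma 7.** *Let $L\le m^{1/50}$. Suppose that weights $w_1,\dots,w_{2L-1}$ and thresholds $\theta_j$ satisfy $\Pr[K_{w_j}>\theta_j]\ge m^{-1/40}$ and $\Pr[K_{w_{j+1}}>\theta_j]\le m^{-2/5}$ for $j\le2L-2$. Then there is a graph with at most $m$ edges on which redrawn keys take $\Omega(L\log m)$ rounds with probability $1-o(1)$.*

*Proof.* Put $b=\lceil m^{1/20}\rceil$. Take disjoint cliques $C_1,\dots,C_L$ with $b^2$ vertices each, where the inner edges of $C_i$ have weight $w_{2i-1}$. Join $C_i$ completely to $C_{i+1}$ with weight $w_{2i}$. The graph has $O(m^{0.22})$ edges.

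Call a clique *large* if it has more than $b$ unmatched vertices. With probability $1-o(1)$, the following hold in each of the first $L\ell$ rounds, for all $j\le 2L-2$.

1. No edge of weight $w_{j+1}$ exceeds $\theta_j$.
2. If a vertex has at least $b$ active edges of weight $w_j$, one of them exceeds $\theta_j$.
3. If the first large clique has $n$ unmatched vertices, its inner edges match at most $2n/3$ of them.

The first two are union bounds. For the third, let $Z$ count the active inner edges that beat all their active inner neighbors, and put $Q=2n-3$. One edge does so with probability $1/Q$, so $\mathbb EZ=n/4+O(1)$. Two disjoint edges have four common neighbors, so both do so with probability $\frac2{2Q-4}\cdot\frac1Q$. Hence
$$\mathbb E[Z(Z-1)]=\frac{\binom n2\binom{n-2}2}{Q(Q-2)}\le(\mathbb EZ)^2,$$
and $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $\Pr[Z>n/3]=O(1/b)$. This suffices because $L\ell/b=o(1)$.

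By properties 1 and 2, while $C_i$ is large, no edge between $C_i$ and $C_{i+1}$ or inside $C_{i+1}$ is selected. By induction, all cliques after the first large one are therefore untouched. In particular, each clique is intact when it becomes the first large one.

In one round, the first large clique loses at most $2n/3$ vertices through inner edges and at most $b$ to its predecessor. So it keeps at least $n/4$ vertices as long as $n\ge12b$. Each of the $L$ cliques thus accounts for at least $\log_4(b/12)=\Omega(\log m)$ rounds. ∎

*Proof of Theorem 3.* The upper bound is Lemma 1. For the lower bound, put $\gamma=2\varepsilon$ and $w_j=W(1-\gamma)^{j-1}$. There are $\Theta(\varepsilon^{-1}\log W)=o(m^{1/50})$ such weights in $[1,W]$. Lemma 6(a) supplies the thresholds for Lemma 7. ∎

### 5.4 Redrawn Keys with an Exact Guarantee

We now let $\varepsilon$ go down to zero, where the two modes differ.

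**Theorem 4.** *If $W\ge64d^2$, then $R_{\rm red}(\varepsilon)=\tilde\Theta(\min\{1/\varepsilon,m\})$.*

The upper bound follows from Lemma 1 and the noise-free rule. By Theorem 3, we may assume $\varepsilon\le m^{-1/100}$. Fix an $\varepsilon$-good rule, and let $\mu(y)$ be a median of $K_y$.

In Lemma 2, a large key of an optimal edge compensated for the losses. With redrawn keys, we can remove this compensation by blocking the optimal edges until their neighbors have been selected. This yields a much stronger separation.

**Lemma 8.** *Under these assumptions, there is $\beta=\tilde O(\varepsilon+1/m)$ such that $\Pr[K_x>\mu(y)]\le\beta/(y-x)$ for all $1\le x<y\le2$.*

*Proof.* For each of $K_x$ and $K_y$, choose a threshold that it exceeds with probability $\ell/m$. Let $\theta^*$ be the larger of the two. By Lemma 6(b), an edge of weight at least $8d$ exceeds $\theta^*$ with probability at least $1/(2d)$.

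*Locks.* Let $T=\tilde O(1)$. A *lock of duration $T$* on a vertex set $O$ is a chain with $L=2T$, $\lambda=1$ and $X_L=O$. Its other parameters are
$$\gamma_0=\frac1{2L},\qquad q=\frac{\gamma_0^2}{100d^3},\qquad s=\lceil\ell^2/q\rceil .$$
Its weights are $w_j=64d^2(1-\gamma_0)^{j-1}\ge32d^2$ for $j<L$, and $w_L=8d$. We take $\theta_1,\dots,\theta_{L-2}$ from Lemma 6(a), $\theta_{L-1}$ from Lemma 6(b), and $\theta_L=\theta^*$.

A lock edge is lucky with probability at most $Lm^{-2/5}\le q/2$. Each of $E_2,\dots,E_{L-1}$ has $o(1)$ lucky edges in expectation, and $E_L$ has at most $m\cdot L\ell/m\le s/8$. So Lemma 4 applies. The lock has $sL=\tilde O(1)$ vertices outside $O$, and each of its edges contains one of them.

*The instance.* Take a frame whose core consists of $k$ disjoint copies of $K_{2,2}$. We count the pendant edges as part of their copy. A copy has left nodes $A,B$ and right nodes $r,g$, and we call $g$ its *gate*. The edge $Ar$ is light, and $Br$, $Ag$, $Bg$ are heavy.

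Put $T_0=\lceil\ell^2\rceil$ and divide the rounds into *blocks* of $T_0$ rounds. Attach a *short lock* of duration $T_0$ to the gates, and let $\nu$ be the number of its other vertices. Attach a *long lock* of duration $T_1=(\nu+1)T_0$ to the outer vertices of the frame. Choose $k$ as large as the limit of $m$ edges permits. Then $k=\tilde\Omega(m)$, and $k\le m/\ell^2$ because each gate lies on at least $\ell^2$ lock edges.

*The short lock expires.* Consider a round in which the short lock has an active edge. That edge exceeds $\theta^*$ with probability at least $1/(2d)$. Independently, no frame edge does so with probability at least $1-(2d+4)k\ell/m\ge1/2$. If both happen, the active edge of the short lock with the largest key is selected.

So w.h.p. each of the first $\nu$ blocks selects an edge of the short lock or ends with none active. In either case, no edge of the short lock is active after $\nu$ blocks.

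*Almost every copy gets two core edges.* Call a copy *disturbed* if one of its edges exceeds $\theta^*$ in the first $2T_1$ rounds, or if a lock edge meeting it is ever selected. The expected number of disturbed copies is $\tilde O(1)$. By Lemma 4, w.h.p. no undisturbed copy has an edge selected at its gate in the first block, or a pendant edge selected in the first $\nu+1$ blocks.

A copy has $2d+3$ edges of weight $y$. W.h.p., in every copy, each of them has the largest key among these edges in some round of the first block, and again in some round of block $\nu+1$.

Assume all these events, and consider an undisturbed copy. Take a round of the first block in which $Br$ has the largest key among the edges of weight $y$. If neither $Ar$ nor $Br$ has been selected yet, the larger of the two now beats all its neighbors and is selected. Afterwards, one of $Ag$ and $Bg$ remains active. In block $\nu+1$ its only active neighbors are pendant edges, so it is selected by the end of that block. Therefore $\mathbb ED=\tilde O(1)$.

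*Counting light edges.* Apply Lemma 3 with $a=2k$, $\gamma=1-x/y\ge(y-x)/2$ and $c=\tilde O(1)$. It gives
$$(y-x)\,\mathbb E\Lambda\le4\varepsilon k+\tilde O(1).$$
A light edge has $d+2$ neighbors, all of weight $y$. It is selected in round 1 if its key exceeds $\mu(y)$ and theirs do not. Hence $\mathbb E\Lambda\ge k\,2^{-d-2}\Pr[K_x>\mu(y)]$. Since $k=\tilde\Omega(m)$ and no hidden factor depends on $x$ or $y$, the lemma follows. ∎

*Proof of Theorem 4.* Lemma 8 is stronger for weights that are further apart, so we connect layers at all distance scales. Put
$$s=\lceil\ell^3\rceil,\qquad P=\lceil2s^2\ell\rceil,\qquad L=\bigl\lfloor\min\{m,1/\beta\}/\ell^{12}\bigr\rfloor,\qquad w_j=2-j/L .$$
Take disjoint sets $X_1,\dots,X_L$ of $s$ vertices each. A vertex of $X_j$ *owns* the following edges, all of weight $w_j$:

- $P$ *leaf edges*, each leading to a new vertex;
- one *forward edge* to every vertex of every layer $X_{j+2^i}$ with $i\ge0$ and $j+2^i\le L$.

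A vertex owns at most $2s\ell\le P/s$ forward edges, so the graph has at most $2LsP\le m$ edges. For $t<j$, let $h(j,t)$ be the largest power of two not exceeding $j-t$.

*Early vertices.* Call $v\in X_j$ *early* if, in some round $t<j$, an edge that it owns has key above $\mu(w_{j-h(j,t)})$. By Lemma 8, this has probability at most
$$2P\sum_{t<j}\frac{\beta L}{h(j,t)}\le4P\beta L(1+\ell)\le\frac1s .$$
These events are independent, so w.h.p. each layer has at most $\ell$ early vertices.

*Stray vertices.* An unmatched vertex *fires* in a round if it owns the active edge at it with the largest key. Call it *stray* if this edge is a forward edge the first time it fires. Any other vertex that fires is matched at once by a leaf edge. Thus every selected forward edge has a stray owner.

Fix a layer and a round. Condition on the past, on the keys of all edges owned by other layers, and, for each vertex of this layer, on the value of the largest key among the active edges that it owns. This determines which vertices of the layer fire. The edges attaining these values are independent, and each is uniform among the active edges of its owner.

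All $P$ leaf edges of an unmatched vertex are active, so each first firing uses a forward edge with conditional probability at most $1/s$. The number of stray vertices in a layer is therefore dominated by $\mathrm{Bin}(s,1/s)$. W.h.p., each layer has at most $\ell$ of them.

*Blocking edges.* Let $v\in X_j$ be unmatched at the start of a round $t<j$, and put $h=h(j,t)$. Suppose that $X_{j-h}$ has at least $s/2$ unmatched vertices. Then some active edge between $v$ and $X_{j-h}$ exceeds $\mu(w_{j-h})$, except with probability $2^{-s/2}$. W.h.p. this holds for all such $v$ and $t$.

*Induction.* Assume these three events. We show that $X_j$ has at least $s/2$ unmatched vertices at the start of round $j$.

Suppose that $v\in X_j$ is matched in a round $t<j$. Since $j-h(j,t)\ge t$, the induction hypothesis provides a blocking edge at $v$. If $v$ owns the selected edge, that edge beats the blocking edge, so $v$ is early. Otherwise, $v$ is matched to a stray vertex in one of at most $2\ell$ layers. Hence at most $\ell+2\ell^2\le s/2$ vertices of $X_j$ are matched before round $j$.

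In particular, some leaf edge is still active in round $L=\tilde\Omega(\min\{1/\varepsilon,m\})$. ∎

In this graph, a constant fraction of the edges stays active for $L/2$ rounds. For $\varepsilon=0$, an implementation that scans all active edges in each round thus performs $\tilde\Omega(m^2)$ work, even if it compacts the hypergraph between rounds.

### 5.5 Additive Uniform Noise

Reinstädtler et al. [14] suggest noise in $(0,1)$ for integer weights, and they use noise in $[0,100]$ in their experiments. We read the new noise of a round as replacing the old.

**Corollary 1.**

*(a) For integer weights in $[1,W]$ with $W\le m^{1/50}$, redrawn keys $K_x=x+U$ take $\Theta(W\log m)$ expected rounds in the worst case.*

*(b) For real weights in $[1,100]$, the keys $K_x=x+100U$ take $\tilde\Omega(m^{1/3})$ rounds on some graph and $\tilde\Omega(m^{1/2})$ rounds on some hypergraph of rank 3, w.h.p. and in either mode.*

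*Proof.* (a) The upper bound follows as in Lemma 1. For the lower bound, apply Lemma 7 to the consecutive integers from $\lfloor W\rfloor$ downwards, with $\theta_j=w_j$.

(b) Take a chain with $w_j=100-99j/L$ and $\theta_j=w_j+100-99/L$. Then $q=0.99/L$ and no edge is lucky. Choose $s$ and $\lambda$ as in the proof of Theorem 2, with $L=\lfloor m^{1/3}/\ell^2\rfloor$ for graphs and $L=\lfloor m^{1/2}/\ell^3\rfloor$ for rank 3. The chain has $O(m/\ell^2)$ edges, and Lemma 4 applies. ∎

## 6 Conclusion

We determined, up to logarithmic factors, the trade-off between quality and rounds for local max with keys that depend only on the weights, for constant rank and $64d^2\le W\le m$. The weighted ratio $1/d$ and the bound of $O(\log m)$ rounds in [14] cannot be obtained together in this model. For a constant loss $\varepsilon\le1/10$ and redrawn keys, rounding is optimal up to a constant factor. If no loss is allowed in expectation, it is polynomially faster to draw the noise once than to redraw it.

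It remains open whether keys that depend on degrees or on the round number avoid these bounds. We also leave open the exact logarithmic factors in Theorems 2 and 4, and whether Theorem 4 holds for all $W\ge2$.
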